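\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cind}{\mathsf{c}_{\mathrm{ind}}}
\newcommand{\cdis}{\mathsf{c}_{\mathrm{dis}}}
\newcommand{\cquad}{\mathsf{c}_{\mathrm{quad}}}

\begin{document}

\begin{abstract}
We determine which bounds on the long-run mean-square abstraction error of a network of jump-diffusions can be proved by stochastic storage functions with dynamic supply rates. The subsystems have Lipschitz coefficients, additive inputs, linear internal outputs and fixed interfaces, and supply rates may have quartic growth. If the method bounds the fourth moment of the state at all, then its best bound equals the worst error over all stationary couplings of the noises under which no subsystem can anticipate its own noise. For $N$ subsystems, this can be $N$ times the error under independent noises. We then remove this loss without changing the compositionality condition. Assume that the noises are additive, that the network is exponentially incrementally stable, and that either the internal outputs are the full states or the drifts are linear up to bounded terms. Each subsystem is replaced, in the analysis only, by $\mathrm{poly}(1/\varepsilon)$ randomly correlated copies. Filters of order $\mathrm{poly}(1/\varepsilon)$ then certify the true error, for bounded inputs independent of the noises, to within $\varepsilon$ per subsystem. These sizes depend on bounds for the stability constants, the local data and the norm of the coupling matrix, but not otherwise on $N$ or the topology.
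\end{abstract}

\title[From Noise Couplings to Near-Exact Dissipativity Bounds]{From Worst-Case Noise Couplings to Near-Exact Dissipativity Bounds for Stable Networks of Jump-Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A controller for a large stochastic system is often designed on a simpler model, called an abstraction, and carried over to the original system by an interface. The guarantees of such a design rest on a bound for the distance between the two outputs. For a network, one wants to obtain this bound from inequalities that each involve the model of only one subsystem.

Dissipativity theory \cite{Wil,AMP} provides such inequalities, and Zamani and Arcak \cite{ZA} applied it to deterministic abstractions. Awan and Zamani \cite{AZ} treated jump-diffusions. They let each supply rate depend on the state of a linear filter driven by the internal signals, and illustrated by an example that this enlarges the scope of the method. Their conditions are only sufficient, which leaves two questions. How good a bound can the method give when the filters are free? Can it be made to give the true error?

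In this work, we answer both questions for the long-run mean-square error and fixed interfaces. We consider Lipschitz jump-diffusions with additive inputs and linear internal outputs, and supply rates of at most quartic growth. Our first result is an exact converse theorem (Theorem \ref{thm:dual}). Provided the method gives some bound on the fourth moment of the state, its best bound is the largest error over all stationary \emph{locally adapted} solutions. In such a solution every noise has the correct law and is unpredictable from the signals of its own subsystem, while different noises may be correlated, even across time. For stable linear networks with additive Brownian noise and no external input, the quadratic supply rates of \cite{AZ} already give this value (Theorem \ref{thm:linear}). It is at most $N$ times the true error, and the factor $N$ is attained. So larger filters alone cannot close the gap.

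Our second result closes it (Theorem \ref{thm:rep}). It applies to exponentially incrementally stable networks with additive noise in which the internal outputs are the full states, or the drifts are linear up to bounded terms. Each subsystem is analysed together with several copies of itself. The copies share the external input, and their noises are mixed from a common local source according to labels drawn at random. Any certificate for the replicated network is valid for the original one, for inputs independent of the noises. We prove that, with high probability, some certificate is within $\varepsilon N$ of the true total error, with a number of copies and a filter order polynomial in $1/\varepsilon$. Given bounds on the stability constants, the local data and the norm of the coupling matrix, neither size depends on $N$, and no sparsity is needed. At least order $1/\varepsilon$ copies can be necessary.

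These are existence results. The second bounds the dimension of every local inequality. It does not bound the complexity of the functions that appear, or the cost of checking the condition on the interconnection.

\subsection{Related work}
Compositional results for stochastic abstractions, from \cite{ZRE,AZ} to the recent \cite{SSSJS}, give sufficient conditions, as does the stability theorem for dynamic supply rates in \cite{RvW}. The closest converse results that we know are deterministic. Joki\'c and Naki\'c \cite{JN} obtain neutral supply rates from additive quadratic Lyapunov functions on acyclic linear networks. Khong and Kao \cite{KK} prove converse theorems for integral quadratic constraints. Dependence between noises plays no role in these works.

Several ideas in our proofs come from elsewhere. We use the linear programming description of stationary controlled processes in the form given by Kurtz and Stockbridge \cite{KS}. The duality between sums of local functions and couplings is of Kantorovich type; see \cite{AKP} for a version with causality constraints. Stationary couplings are the joinings of Furstenberg \cite{Fur}. Summarizing the past of a signal by a bank of linear filters goes back to Wiener; see \cite{BC}. Worst cases taken frequency by frequency, as in Example 2, are familiar from robust $H_2$ analysis \cite{Pag}.

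Copying independent sources in order to express their independence is the idea of the inflation technique in causal inference \cite{WSF}, which Navascu\'es and Wolfe \cite{NW} proved complete. That construction forms all combinations of the copies. Here a random selection of combinations suffices, and its size does not grow with the number of sources. The proof combines a bootstrap estimate with concentration and a union bound.

\section{Stochastic Hybrid Systems}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $|\cdot|_F$ for the Frobenius norm, and $[a;b]$ for a stacked vector. A symbol without its subsystem index denotes the stacked vector or map, or the block diagonal matrix. The quadratic Wasserstein distance is $\W$. A function of a vector $z$ is \emph{admissible} if it is continuous and $O(1+|z|^4)$. Stationary processes are indexed by $t\in\R$.

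\subsection{Subsystems and networks}
\begin{definition}
A subsystem $\Sigma_i$ consists of the equations
\begin{equation}\label{eq:sub}
\begin{aligned}
\dd x_i&=\big(f_i(x_i)+B_iu_i+D_iw_i\big)\dd t+\sigma_i(x_i)\dd W_i+\rho_i(x_i(t-))\dd P_i,\\
y_i&=C_ix_i,
\end{aligned}
\end{equation}
and an error map $h_i(x_i)$. The maps $f_i,\sigma_i,\rho_i,h_i$ are globally Lipschitz. The process $W_i$ is a standard vector Brownian motion, and $P_i$ is a vector of independent Poisson processes with rates $\lambda_{ij}$, independent of $W_i$. The external input $u_i$ lies in a nonempty compact convex set $U_i$. A network consists of $\Sigma_1,\dots,\Sigma_N$ and the constraint $w=My$.
\end{definition}

The \emph{port signal} of $\Sigma_i$ is $v_i=[w_i;y_i]$. In the network, $v_i=S_iy$ for a matrix $S_i$ determined by $M$. We put $F(x)=f(x)+DMCx$. The quantity to be bounded is
\[
\cind=\sup_u\ \limsup_{T\to\infty}\frac1T\int_0^T\E|h(x(t))|^2\,\dd t .
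\]
Here $x(0)=0$, the noises of different subsystems are independent, and $u$ ranges over deterministic measurable inputs.

\begin{remark}
In the abstraction problem, $\Sigma_i$ is a concrete subsystem together with its abstraction and interface. Then $u_i$ is the abstract input and $h_i$ is the difference of the two external outputs. The systems and interfaces of \cite[Section 5]{AZ} have the form \eqref{eq:sub} when their nonlinearity is time-invariant and Lipschitz. A controller acting on a noise-free abstraction produces an input of the kind allowed in $\cind$.
\end{remark}

\section{Stochastic Storage Functions}

A \emph{filter} for $\Sigma_i$ is a system $\dot\theta_i=A_{\theta_i}\theta_i+B_{\theta_i}v_i$ with $A_{\theta_i}$ Hurwitz. Finitely many filters stack into one. For functions $V(x_i,\theta_i)$ and $Q(\theta)$ define
\begin{align*}
\Lg_iV={}&\partial_{x_i}V\,(f_i+B_iu_i+D_iw_i)+\partial_{\theta_i}V\,(A_{\theta_i}\theta_i+B_{\theta_i}v_i)\\
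&+\tfrac12\Tr(\sigma_i\sigma_i^T\partial_{x_ix_i}V)+\sum_j\lambda_{ij}\big(V(x_i+\rho_ie_j,\theta_i)-V(x_i,\theta_i)\big),\\
\Lg_0Q={}&\sum_i\partial_{\theta_i}Q\,(A_{\theta_i}\theta_i+B_{\theta_i}S_iy),
\end{align*}
where $v_i=[w_i;C_ix_i]$ and $e_j$ is the $j$-th unit vector. A \emph{storage function} is a nonnegative $C^2$ function of $z=[x_i;\theta_i]$ or $z=\theta$ whose gradient is $O(1+|z|^3)$ and whose Hessian in $x_i$ is $O(1+|z|^2)$. Its image under $\Lg_i$ or $\Lg_0$ is admissible.

\begin{definition}\label{def:cert}
A certificate for costs $\ell_i(x_i)$ consists of filters, storage functions $V_i$ and $Q$, admissible supply rates $s_i$, and constants $\mathsf c_i$ such that
\begin{align}
\Lg_iV_i&\le-\ell_i(x_i)+s_i(\theta_i,v_i)+\mathsf c_i&&\text{for all }x_i,\theta_i,w_i\text{ and }u_i\in U_i,\label{eq:local}\\
\Lg_0Q&\le-\sum_is_i(\theta_i,S_iy)&&\text{for all }\theta,y.\label{eq:net}
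\end{align}
Its value is $\sum_i\mathsf c_i$. Unless stated otherwise, $\ell_i=|h_i|^2$. We write $\cdis$ for the infimum of the values, and $\cquad$ for the infimum when $V_i,s_i,Q$ are quadratic forms.
\end{definition}

Along the network, the generator of $\sum_iV_i+Q\ge0$ is at most $-|h|^2+\sum_i\mathsf c_i$. Dynkin's formula therefore gives $\cind\le\cdis\le\cquad$. An extra constant on the right of \eqref{eq:net} can always be moved into $s_1$ and $\mathsf c_1$.

\begin{remark}
For quadratic forms, \eqref{eq:net} is the matrix inequality of \cite[Theorem 4.2]{AZ}, with the weights absorbed in the supply rates. Up to scaling, the quadratic storage functions of \cite[Section 5]{AZ} with Hurwitz filters satisfy \eqref{eq:local}.
\end{remark}

\begin{assumption}\label{as:four}
There is a certificate for the costs $\ell_i=|x_i|^4$.
\end{assumption}

The next lemma derives this assumption from stability of the network. It needs no small-gain condition and no separable Lyapunov function.

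\begin{lemma}\label{lem:four}
Let all $\sigma_i,\rho_i$ be bounded, and let the flow $\varphi_t$ of $F$ satisfy $|\varphi_t(x)|\le b(e^{-\kappa t}|x|+1)$ for some $b,\kappa>0$. Suppose that
\begin{itemize}
\item[(a)] $C_i=I$ for all $i$; or
\item[(b)] for each $i$ there is a matrix $A_i$ such that $f_i(x_i)-A_ix_i$ is bounded.
\end{itemize}
Then Assumption \ref{as:four} holds, with filters of order at most $\dim x_i+\dim w_i$.
\end{lemma}

\begin{proof}
(a) Choose $T$ with $be^{-\kappa T}\le1/2$. The function $G(x)=\int_0^T|\varphi_t(x)|\dd t$ is Lipschitz and grows at least linearly. Almost everywhere, $\partial G\,F=|\varphi_T(x)|-|x|\le b-|x|/2$. Mollifying with a compactly supported kernel preserves these properties up to additive constants, because $F$ is Lipschitz. The mollified $G$ thus satisfies, for some $\alpha>0$ and all vectors $x,p$,
\begin{equation}\label{eq:G}
\partial(G^4)(x)\,(F(x)+p)\le-\alpha|x|^4+O(1+|p|^4).
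\end{equation}

Let $\tilde f_i$ be a mollification of $f_i$, so that $\tilde f_i-f_i$ and $\partial\tilde f_i$ are bounded. For $a\ge1$, take the filter $\dot\theta_i=a(v_i-\theta_i)$ with $\theta_i=[\bar w_i;\bar x_i]$, and put
\[
r_i=a(x_i-\bar x_i)-\tilde f_i(\bar x_i)-D_i\bar w_i .
\]
Implied constants below do not depend on $a$. The drift of $r_i$ is
\[
a\big(-r_i+f_i(x_i)-\tilde f_i(\bar x_i)-\partial\tilde f_i(\bar x_i)(x_i-\bar x_i)+B_iu_i\big)=a\big(-r_i+O(1+|x_i-\bar x_i|)\big).
\]
The noise contributes terms of degree at most three in $r_i$ to $\Lg_i|r_i|^4$. Hence $V_i=|r_i|^4/a$ satisfies $\Lg_iV_i\le s_i^0+\mathsf c_i(a)$, where
\[
s_i^0=-|r_i|^4+\alpha_1|x_i-\bar x_i|^4
\]
and $\alpha_1$ does not depend on $a$. Since $y_i=x_i$, this is a function of $(\theta_i,v_i)$.

In the network, $d=\bar w-M\bar x$ satisfies $\dot d=-ad$. Moreover,
\[
\dot{\bar x}=a(x-\bar x)=F(\bar x)+r+Dd+O(1),
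\]
so $|x-\bar x|=O(1+|\bar x|+|r|+|d|)/a$. Let $Q=\alpha_2G(\bar x)^4+|d|^4$. Choose $\alpha_2>0$ small and then $a$ large. By \eqref{eq:G}, $\Lg_0Q+\sum_is_i^0$ is at most a constant minus a positive multiple of $|\bar x|^4+|r|^4+|d|^4$. It is therefore at most a constant minus $\alpha_3\sum_i|y_i|^4$, for some $\alpha_3>0$. Take $s_i=s_i^0+\alpha_3|y_i|^4$ and divide all functions by $\alpha_3$.

(b) Put $\bar A=A+DMC$. As $R\to\infty$, $\varphi_t(Rx)/R\to e^{\bar At}x$, so $\bar A$ is Hurwitz. Thus $(A,C)$ is detectable, and so is each block $(A_i,C_i)$. Choose $E_i$ with $A_i-E_iC_i$ Hurwitz, and take the filter
\[
\dot\theta_i=A_i\theta_i+D_iw_i+E_ir_i,\qquad r_i=y_i-C_i\theta_i .
\]
In the network, $\dot\theta=\bar A\theta+(DM+E)r$. The square $Q$ of a suitable quadratic Lyapunov function for $\bar A$ then satisfies \eqref{eq:net} with $s_i=8|\theta_i|^4-\alpha|r_i|^4$, for $\alpha$ large. The difference $x_i-\theta_i$ has drift $(A_i-E_iC_i)(x_i-\theta_i)+O(1)$ and bounded noise coefficients. The square $V_i$ of a suitable quadratic form in it therefore satisfies
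\[
\Lg_iV_i\le-(8+\alpha|C_i|^4)|x_i-\theta_i|^4+\mathsf c_i\le-|x_i|^4+s_i+\mathsf c_i.\qedhere
\]
\end{proof}

Case (a) can always be arranged by declaring the whole state to be the internal output and replacing $M$ by $MC$.

\section{A Converse Theorem for Interconnected Systems}

\begin{definition}
A stationary solution of $\Sigma_i$ is a stationary process $(x_i,u_i,w_i)$ with finite fourth moments, $x_i$ c\`adl\`ag and $u_i\in U_i$, such that for all $g\in C_c^\infty$ and $t_0\in\R$,
\[
g(x_i(t))-\int_{t_0}^t\Lg_ig\,\dd s,\qquad t\ge t_0,
\]
is a martingale in the filtration generated by $(x_i,u_i,w_i)$. A locally adapted solution of the network is a stationary process $(x,u)$ such that, with $w=MCx$, each $(x_i,u_i,w_i)$ is a stationary solution of $\Sigma_i$.
\end{definition}

No common filtration is required. The martingale property identifies the semimartingale characteristics of $x_i$, so It\^o's formula applies in the local filtration. If $\sigma_i,\rho_i$ are constant, then $x_i-\int(f_i+B_iu_i+D_iw_i)\dd t$ has the increments of a L\'evy process distributed as
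\[
L_i=\sigma_iW_i+\rho_iP_i;
\]
see \cite[II.2.42 and II.4.15]{JS}. We construct solutions by means of the following special case of \cite[Theorem 1.7]{KS}.

\begin{lemma}[Kurtz and Stockbridge]\label{lem:KS}
Let $\mathsf E,\mathsf A$ be Polish spaces, and let $\mathcal D\subset C_b(\mathsf E)$ be an algebra that contains the constants and separates points. Let $\Lg:\mathcal D\to C(\mathsf E\times\mathsf A)$ be linear with $\Lg1=0$, and let $\psi\ge1$ be continuous with every $\Lg g/\psi$ bounded. Suppose that the pairs $(g,\Lg g/\psi)$ lie in the bounded pointwise closure of the span of countably many of them. Suppose also that, for each constant control, the martingale problem has a right-continuous solution from every point.

Let $\mu(\dd z,\dd a)=\bar\mu(\dd z)\eta(z,\dd a)$ be a probability measure with $\int\psi\,\dd\mu<\infty$ and $\int\Lg g\,\dd\mu=0$ for all $g\in\mathcal D$. Then there is a stationary process $z$ with marginal $\bar\mu$ for which
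\[
g(z(t))-\int_0^t\!\!\int\Lg g(z(s),a)\,\eta(z(s),\dd a)\,\dd s
\]
is a martingale for every $g\in\mathcal D$.
\end{lemma}

The next lemma is used for both main results.

\begin{lemma}\label{lem:dual}
Fix a finite or countable family of filters for each subsystem, containing the filters of a certificate as in Assumption \ref{as:four}. Let $\mathsf c$ be the infimum of the values of certificates that use finitely many of these filters. Then there are stationary solutions $(x_i,u_i,w_i)$ of the subsystems and a stationary process $y$ with finite fourth moments, each on its own probability space, such that:
\begin{itemize}
\item[(i)] $\sum_i\E|h_i(x_i(0))|^2=\mathsf c$;
\item[(ii)] for each $i$, the joint law of the stationary filter states $\theta_i(0)$ is the same whether the filters are driven by $[w_i;C_ix_i]$ or by $S_iy$;
\item[(iii)] $\sum_i\E|w_i(0)|^2\le|M|^2\sum_i\E|C_ix_i(0)|^2$.
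\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: a sublinear functional.} Consider tuples $g=(g_0,\dots,g_N)$ of admissible functions involving finitely many filters. Here $g_0$ depends on $(\theta,y)$, and $g_i$ depends on $(x_i,\theta_i,u_i,w_i)$ for $i\ge1$. Put
\[
p(g)=\inf\Big\{\sup\Big(g_0+\Lg_0Q+\sum_is_i\Big)+\sum_{i\ge1}\sup\big(g_i+\Lg_iV_i-s_i\big)\Big\},
\]
where the infimum is over storage functions and supply rates. Then $p(g^*)=\mathsf c$ for $g^*=(0,|h_1|^2,\dots,|h_N|^2)$.

We claim that $p(g)<\infty$. Each $g_i$ is at most a multiple of $1+|x_i|^4+|\theta_i|^4+|w_i|^4$, and $g_0$ is at most a multiple of $1+|\theta|^4+|y|^4$. Squares of quadratic Lyapunov functions of the filters, used as storage functions, replace the terms in $\theta$ by multiples of $|v_i|^4$ and $|y|^4$. The supply rates $\alpha|w_i|^4-\alpha'|y_i|^4$, with $\alpha$ and then $\alpha'$ large, replace these by multiples of $|x_i|^4$. The assumed certificate covers what remains.

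Dynkin's formula along the network shows that $p(0)\ge0$, so $p(0)=0$. Since storage functions and supply rates form convex cones, $p(g)\ge-p(-g)>-\infty$ and $p$ is sublinear. By the Hahn--Banach theorem there is a linear functional $\Lambda(g)=\sum_{i\ge0}\Lambda_i(g_i)$ with $\Lambda\le p$ and $\Lambda(g^*)=\mathsf c$.

\emph{Step 2: measures.} Since $p(g)\le\sum_i\sup g_i$, each $\Lambda_i$ is positive and $\Lambda_i(1)=1$. For finitely many coordinates $z$, the Riesz theorem represents $\Lambda_i$ on compactly supported functions by a measure $\mu_i$, and $\int|z|^4\dd\mu_i\le\Lambda_i(|z|^4)$. A function of cubic growth is $O(|z|^4/R)$ outside the ball of radius $R$. Hence the representation extends to such functions, and $\mu_i$ is a probability measure. Kolmogorov's theorem extends $\mu_i$ to the whole family of filters.

Let $s$ be admissible. The tuple with $g_i=s(\theta_i,v_i)$, $g_0=-s(\theta_i,S_iy)$ and other entries zero has $p(\pm g)\le0$. Thus
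\begin{equation}\label{eq:match}
(\theta_i,v_i)\text{ under }\mu_i\quad\text{and}\quad(\theta_i,S_iy)\text{ under }\mu_0\quad\text{have the same law.}
\end{equation}
For $i\ge0$, let $\mathcal D_i$ be the algebra generated by the constants and the $C_c^\infty$ functions of one relevant filter state or, if $i\ge1$, of $x_i$. For $V\in\mathcal D_i$, both $V$ and $-V$ become storage functions after adding a constant. Hence $\int\Lg_iV\dd\mu_i=0$.

\emph{Step 3: processes.} Apply Lemma \ref{lem:KS} to $\mu_i$ with state $(x_i,\theta_i)$, control $(u_i,w_i)$ and $\psi=1+|x_i|^2+|w_i|$. Apply it to $\mu_0$ with state $\theta$, control $y$ and $\psi=1+|y|$. Its countability condition follows by taking $C^2$-dense sequences of test functions supported in each ball of integer radius. Its solvability condition holds because the coefficients are Lipschitz.

The generators are affine in the controls. We may therefore replace $\eta(z(t),\cdot)$ by its mean, which defines $u_i(t)\in U_i$, $w_i(t)$ and $y(t)$. These have finite fourth moments by Jensen's inequality. By truncation, the martingale property extends to linear and quadratic functions. This gives c\`adl\`ag versions and shows that the martingale parts of the filter states vanish. After extending the processes to $t\in\R$, the filter states are thus the stationary responses to the port signals.

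Now (i) is the identity $\Lambda(g^*)=\mathsf c$, and (ii) follows from \eqref{eq:match}. Also by \eqref{eq:match},
\[
\sum_i\int|w_i|^2\dd\mu_i=\int|My|^2\dd\mu_0\le|M|^2\sum_i\int|C_ix_i|^2\dd\mu_i ,
\]
which gives (iii) by Jensen's inequality.
\end{proof}

\begin{theorem}\label{thm:dual}
Under Assumption \ref{as:four},
\[
\cdis=\max\big\{\E|h(x(0))|^2:\ (x,u)\text{ is a locally adapted solution}\big\}.
\]
\end{theorem}

\begin{proof}
Take a certificate and a locally adapted solution, and let $\theta_i$ be the stationary response to $v_i$. It is adapted to the filtration of subsystem $i$. It\^o's formula in that filtration, localization and Fatou's lemma give
\[
\E V_i(x_i(1),\theta_i(1))\le\E V_i(x_i(0),\theta_i(0))+\int_0^1\E\,\Lg_iV_i\,\dd t .
\]
By stationarity the integral is nonnegative. Then \eqref{eq:local} yields $\E|h_i|^2\le\E s_i+\mathsf c_i$. The process $Q(\theta)$ is stationary and absolutely continuous, so \eqref{eq:net} yields $\sum_i\E s_i\le0$. Hence $\E|h|^2\le\cdis$.

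For the converse, apply Lemma \ref{lem:dual} with the filters of Assumption \ref{as:four} and the filters $\dot\vartheta=-l\vartheta+v_i$, $l=1,2,\dots$. The states of the latter at time zero are $\int_{-\infty}^0e^{lt}v_i(t)\dd t$. After the substitution $r=e^t$, they are the moments of a finite vector measure on $[0,1]$. So they determine the past of $v_i$, and they do so measurably because an injective Borel map between Polish spaces has a Borel inverse. By (ii) and stationarity, the paths $[w_i;C_ix_i]$ and $S_iy$ have the same law in $L^1_{\mathrm{loc}}(\R)$.

Draw $y$. Then draw the processes $(x_i,u_i,w_i)$ independently from their conditional laws given $[w_i;C_ix_i]=S_iy$. Each keeps its law, and $w=My=MCx$. Conditional laws are almost surely unique, so they commute with each time shift, and the joint process is stationary. It is a locally adapted solution with error $\mathsf c\ge\cdis$.
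\end{proof}

For linear networks the same argument gives the exact power of quadratic certificates.

\begin{theorem}\label{thm:linear}
Let $\sigma_i,\rho_i$ be constant, $B_i=0$, $h_i$ linear, and $f_i(x_i)=A_ix_i-\rho_i\lambda_i$, where $\lambda_i$ is the vector of rates. Let $A+DMC$ be Hurwitz, and let $N_0$ subsystems have nonzero noise. Then $\cquad$ equals the value $\cdis$ of the network in which each centred noise is replaced by a Brownian motion with the same covariance. Moreover,
\[
\cind\le\cdis\le\cquad\le N_0\,\cind .
\]
\end{theorem}

\begin{proof}
Quadratic certificates depend only on the covariances, so we may assume Brownian noise.

First, the signs of quadratic $V_i$ and $Q$ can be left free. If \eqref{eq:local} and \eqref{eq:net} hold, then $\sum_iV_i+Q$ is nonincreasing along the noise-free network with its filters. That system is stable, so the sum is nonnegative. Hence $Y_i(\theta_i)=\min_{x_i}V_i$ is a finite quadratic form. Replace $V_i$, $s_i$ and $Q$ by $V_i-Y_i$, $s_i-\Lg_iY_i$ and $Q+\sum_iY_i$. These storage functions are nonnegative, and the value is unchanged.

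Now repeat the proof of Lemma \ref{lem:dual} with quadratic forms $V_i,s_i,Q$ of either sign, and with each $g_i$ a quadratic form plus a constant. Use the filters of Lemma \ref{lem:four}(b) and those with poles $-1,-2,\dots$. Finiteness of $p$ follows as before, with squares in place of fourth powers, also in Lemma \ref{lem:four}(b). Integration against the stationary law of the network gives $p(0)\ge0$.

Each $\Lambda_i$ now specifies covariances. Let $\mu_i$ be the centred Gaussian measure with these covariances. Then \eqref{eq:match} holds. Let $z$ collect $x_i$ (if $i\ge1$) and finitely many filter states, with drift $q$ and noise covariance $\Omega$. The vanishing of $\Lambda_i(\Lg_iV)$ for quadratic $V$ says that $\E[qz^T+zq^T]+\Omega=0$. Gaussian integration by parts gives, for $V\in\mathcal D_i$,
\[
\int\Lg_iV\dd\mu_i=\tfrac12\Tr\big((\E[qz^T+zq^T]+\Omega)\,\E\,\partial_{zz}V\big)=0 .
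\]
Step 3 and the proof of Theorem \ref{thm:dual} then produce a locally adapted solution with error at least $\cquad$. Thus $\cquad=\cdis$ for Brownian noise.

Finally, every locally adapted solution is a sum $\sum_jx^{(j)}$ of the $N_0$ stationary responses to the individual noises. The law of each response does not depend on the coupling, and $\cind=\sum_j\E|h(x^{(j)}(0))|^2$. The Cauchy--Schwarz inequality gives the last bound.
\end{proof}

\section{A Class of Systems with Additive Noise}

We now show how certificates can recover $\cind$. The following assumption holds throughout this section.

\begin{assumption}\label{as:stable}
All $\sigma_i,\rho_i$ are constant, and condition (a) or (b) of Lemma \ref{lem:four} holds. There are $b,\kappa>0$ such that, for every continuous path $\zeta$, any two solutions of $\dd x=F(x)\dd t+\dd\zeta$ satisfy
\[
|x(t)-x'(t)|\le be^{-\kappa t}|x(0)-x'(0)|,\qquad t\ge0 .
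\]
\end{assumption}

The stability condition holds, for example, if $F$ is contracting in some quadratic norm, which need not be separable. It concerns the whole state, including that of the abstraction.

Let $\Gamma\ge1$ bound $b$, $1/\kappa$, $|M|$ and all local data. By local data we mean the dimensions and rates, the Lipschitz constants and values at zero of $f_i,h_i$, the norms of $B_i,C_i,D_i,\sigma_i,\rho_i$, and $\max_{U_i}|u_i|$. In this section, the constants implied by $\lesssim$ and $O(\cdot)$ depend only on $\Gamma$.

\begin{definition}
A $K$-fold replication replaces each $\Sigma_i$ by a single subsystem made of $K$ copies $x_i^1,\dots,x_i^K$ of \eqref{eq:sub}, with a common input $u_i$ and the cost $K^{-1}\sum_k|h_i(x_i^k)|^2$. Copy $k$ is driven by a pair $(W_i^k,P_i^k)$ with the law of $(W_i,P_i)$. These pairs are fixed linear images of one vector Brownian motion and one vector Poisson process, called the source of subsystem $i$. For each $k$, the copies are interconnected by $w^k=My^k$.
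\end{definition}

With independent sources, each $x^k$ has the law of the original network. Replication therefore leaves $\cind$ unchanged, and the value of any certificate for a replication is an upper bound for $\cind$.

\subsection{Stability estimates}
Fix $\delta\in(0,1/2]$ and put $\beta=\delta^2/\Gamma$ and $T=1/(\beta\delta^2)$, so that $e^{-\beta T}\le\delta^2$. Let $\Hs$ be the Hilbert space of vector signals on $(-\infty,0]$ with
\[
\norm{v}^2=\int_{-\infty}^0\beta e^{\beta t}|v(t)|^2\dd t .
\]
Write $\T(\dd\zeta)(t)=\int_{-\infty}^te^{-(t-s)}\dd\zeta(s)$ and $\T r=\T(r\,\dd t)$. If $n=\T(\dd\zeta)$, then $x$ solves $\dd x=F(x)\dd t+\dd\zeta$ exactly when $z=x-n$ solves
\begin{equation}\label{eq:ode}
\dot z=F(z+n)+n .
\end{equation}

\begin{lemma}\label{lem:gain}
For each $n\in\Hs$, equation \eqref{eq:ode} has a unique solution $z\in\Hs$. The maps $\Psi(n)=z+n$ and $\Phi(n)=\norm{h(\Psi(n))}$ are $O(1)$-Lipschitz, $\norm{\Psi(0)}\lesssim\sqrt N$, and $\cind\lesssim N$. For independent noises and every deterministic input $u$,
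\begin{equation}\label{eq:true}
\E\,\Phi\big(\T(\dd L+Bu\,\dd t)\big)^2\le\cind+O(\delta^2N).
\end{equation}
\end{lemma}

\begin{proof}
The flow of \eqref{eq:ode} from time $s$ to time $t$ is $be^{-\kappa(t-s)}$-Lipschitz. For continuous $n$ this is Assumption \ref{as:stable}, and the general case follows by approximation. If $z'$ solves \eqref{eq:ode} up to an additive defect $q$, variation of constants gives
\begin{equation}\label{eq:voc}
|z(t)-z'(t)|\le be^{-\kappa(t-s)}|z(s)-z'(s)|+b\int_s^te^{-\kappa(t-r)}|q(r)|\dd r .
\end{equation}
The zero function has defect $O(\sqrt N+|n|)$. Since $\beta\le\kappa$, the solutions with $z(s)=0$ therefore converge as $s\to-\infty$, and the limit satisfies
\begin{equation}\label{eq:point}
|z(t)|\lesssim\sqrt N+\int_{-\infty}^te^{-\kappa(t-r)}|n(r)|\dd r .
\end{equation}
Convolution with $e^{-\kappa t}$ has norm at most $2/\kappa$ on $\Hs$, so $z\in\Hs$. A solution $z'\in\Hs$ for $n'$ has defect $O(|n-n'|)$, and the first term of \eqref{eq:voc} tends to zero along a sequence $s\to-\infty$. This proves uniqueness and the Lipschitz bounds.

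Let $x=\Psi(\T(\dd L+Bu\,\dd t))$. By \eqref{eq:point}, $\E|x(t)|^2\lesssim N$ for all $t$ and $u$, and likewise $\cind\lesssim N$. Given $S>0$, let $x'$ be the solution on the whole line for the $S$-periodic input that agrees with $u$ on $(-S,0]$. Its law is periodic, and it attracts the solution started from zero. Thus $\int_{-S}^0\E|h(x')|^2\dd t\le\cind S$. On $[-S,0]$ we have $\E|x-x'|^2\lesssim e^{-2\kappa(t+S)}N$, so
\[
\int_{-S}^0\E|h(x)|^2\dd t\le\cind S+O(N).
\]
Multiply by $\beta^2e^{-\beta S}$ and integrate over $S>0$ to obtain \eqref{eq:true}.
\end{proof}

The next lemma shows that a signal which a finite filter cannot see has little effect on the state.

\begin{lemma}\label{lem:lag}
If $r\in\Hs$ is orthogonal to all polynomials of degree less than $d=\lceil T/(\beta\delta^2)\rceil$, then $\norm{\T r}\lesssim\delta\norm r+\norm{r\,1_{t<-T}}$.
\end{lemma}

\begin{proof}
Let $\norm\phi=1$ and $\psi=\T^*\phi$, that is, $\psi(s)=\int_s^0e^{-(1-\beta)(t-s)}\phi(t)\dd t$. Then $\norm\psi\le2$, and $\dot\psi=(1-\beta)\psi-\phi$ has norm at most $3$. Let $\chi$ equal $1$ on $[-T,0]$, equal $0$ below $-T-1$, and be linear in between. Let $g_l$ be the coefficients of $g=\chi\psi$ in the orthonormal Laguerre basis of $\Hs$. The Laguerre differential equation gives
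\[
\sum_ll\,|g_l|^2=\beta^{-1}\norm{\,|t|^{1/2}\dot g}^2\le25(T+1)/\beta .
\]
So $g$ is within $O(\delta)$ of a polynomial of degree less than $d$. The claim follows from $\langle\T r,\phi\rangle=\langle r,g\rangle+\langle r,(1-\chi)\psi\rangle$.
\end{proof}

\subsection{Construction of the replication}
Each copy will select its noise from the source by a label. Once all sources are realized, independent labels give independent selections, however the sources were coupled. The labels must, however, be fixed before the worst coupling is chosen. The following lemma gives one table of labels that works for all realizations at once.

\begin{lemma}\label{lem:table}
For $i=1,\dots,N$, let $a_i$ be independent random labels with finitely many values. Let $\mathcal Z_i$ be a set of at most $e^H$ maps from labels into the ball of radius $1/\delta$ of a Hilbert space, where $H\ge1$. Let $\Phi\ge0$ be $1$-Lipschitz on the direct sum of these spaces, and write $Z(a)=(Z_i(a_i))_i$. Let $a^1,\dots,a^K$ be independent copies of $a$, with $K\ge H\delta^{-8}$. Then, with probability at least $1-e^{-N}$,
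\[
\Big(\frac1K\sum_k\Phi(Z(a^k))^2\Big)^{1/2}\le\big(\E_a\Phi(Z(a))^2\big)^{1/2}+2\delta\sqrt N\quad\text{for all }Z\in\prod_i\mathcal Z_i .
\]
\end{lemma}

\begin{proof}
Fix $Z$, and denote the left side by $G(\mathbf a)$, a function of the table $\mathbf a=(a_i^k)$. Let $q(\mathbf a,\mathbf a')$ be the number of entries in which two tables differ. Then
\[
|G(\mathbf a)-G(\mathbf a')|\le\frac2\delta\sqrt{\frac qK}\le\delta\sqrt N+\omega q,\qquad\omega=\frac1{\delta^3K\sqrt N}.
\]
Thus $\tilde G(\mathbf a)=\min_{\mathbf a'}\{G(\mathbf a')+\omega q(\mathbf a,\mathbf a')\}$ satisfies $G-\delta\sqrt N\le\tilde G\le G$. It changes by at most $\omega$ when one of the $KN$ independent entries changes. McDiarmid's inequality \cite{McD} gives
\[
\mathbb P\big(\tilde G>\E\tilde G+\delta\sqrt N\big)\le\exp\Big(-\frac{2\delta^2N}{KN\omega^2}\Big)=e^{-2\delta^8KN}\le e^{-2HN}.
\]
Also $\E\tilde G\le(\E G^2)^{1/2}=(\E_a\Phi(Z(a))^2)^{1/2}$. A union bound over the at most $e^{HN}$ choices of $Z$ completes the proof.
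\end{proof}

Both the number of cases and the concentration are exponential in $N$, which is why $K$ does not depend on $N$. We next construct the sources and labels.

\begin{lemma}\label{lem:labels}
There are an absolute constant $\gamma_0$ and a number $1\le H\lesssim\delta^{-\gamma_0}$ with the following property. Each subsystem has a source and a random label $a$ with finitely many values. Each value defines a linear image $(W^a,P^a)$ of the source with the law of $(W_i,P_i)$. With $L^a=\sigma_iW^a+\rho_iP^a$:
\begin{itemize}
\item[(i)] if $\hat\pi_i$ is the conditional law of $\T(\dd L^a)$ in $\Hs$ given the source, and $\pi_i$ is the law of $\T(\dd L_i)$, then $\E\,\W(\hat\pi_i,\pi_i)^2\lesssim\delta^2$;
\item[(ii)] there is a set $\mathcal Z_i$ as in Lemma \ref{lem:table} such that, for every random input $u_i$, however it depends on the source, some random $Z_i\in\mathcal Z_i$ satisfies
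\[
\E\norm{\T(\dd L^a+B_iu_i\dd t)-Z_i(a)}^2\lesssim\delta^2\quad\text{for every fixed }a.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Divide $[-T,0]$ into $J=\lceil T/\delta^2\rceil$ intervals of length $\tau\le\delta^2$, with right endpoints $t_j$. For a path $\zeta$, let $\Delta\zeta$ be the vector of its $J$ increments, and put
\[
\mathcal I(\Delta\zeta)(t)=\sum_{t_j\le t}e^{-(t-t_j)}(\Delta\zeta)_j .
\]
The linear map $\mathcal I$ into $\Hs$ has norm at most $\sqrt J$. Let $\zeta$ be a copy of $L_i$, a path with derivative $O(1)$, or a sum of these. The It\^o isometry for the centred noise and a direct bound for the rest give
\begin{equation}\label{eq:disc}
\E\norm{\T(\dd\zeta)-\mathcal I(\Delta\zeta)}^2\lesssim\tau+e^{-\beta T}\lesssim\delta^2 .
\end{equation}
Put $m=\lceil J^{12}\delta^{-8}\rceil$. Each scalar component of $(W_i,P_i)$ receives its own independent source and label.

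\emph{A Brownian component.} The source is an $m$-dimensional Brownian motion, and the label is a unit vector $a$ onto which it is projected. Let $X$ be the $J\times m$ matrix of increments of the source. Take $a=g/|g|$ with $g$ standard Gaussian. Given $X$, the vector $Xg/\sqrt m$ is Gaussian with covariance $\Omega=XX^T/m$. Its squared Wasserstein distance from $\mathcal N(0,\tau I)$ is at most
\[
|\Omega^{1/2}-\sqrt\tau I|_F^2\le|\Omega-\tau I|_F^2/\tau,
\]
and the right side has mean $\tau J(J+1)/m$. Also $\E|Xa-Xg/\sqrt m|^2\le2J\tau/m$. Finally, round $a$ to a finite $m^{-1/2}$-net of the unit sphere, at a mean-square cost of at most $J\tau/m$. The conditional law of $Xa$ is then at mean squared distance $O(J^2/m)$ from the true law of the increments.

\emph{A Poisson component of rate $\lambda$.} The source is an array of independent Poisson processes of rate $\lambda/m$, with $m$ rows and $m^2$ columns. The label picks one entry in each row, uniformly and independently, and the chosen entries are added.

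Compare the empirical law of the $m^2$ increment vectors in a row with their true law. Each of the $J$ vectors with a single jump has probability at most $\lambda\tau/m$. The vectors with several jumps have total probability at most $(\lambda T/m)^2$. The expected total variation distance is therefore at most
\[
\frac Jm\sqrt{\lambda\tau/m}+2(\lambda T/m)^2 .
\]
Summing over the rows and using $T\le J$, we get the bound $O(J^2m^{-1/2})$ for the selected sum. Given the source, couple that sum maximally with a true increment vector. Unconditionally both vectors have the true law, with fourth moment $O(J^2)$. By the Cauchy--Schwarz inequality, their mean squared distance is $O(J^2m^{-1/4})$.

Applying $\mathcal I$ multiplies these squared distances by at most $J$. The choice of $m$ and \eqref{eq:disc} now give (i).

For (ii), let $Y$ list the $J$ increments of every source component and of $\int u_i\dd t$. With $l=Jm^3$, its dimension is $O(l)$ and $\E|Y|^4\lesssim l^2$. For $\zeta=L^a+\int B_iu_i\dd t$ we have $\mathcal I(\Delta\zeta)=\mathcal I_aY$, where $\mathcal I_a$ is linear with norm $O(l)$. If $|Y|\le(l/\delta)^3$, obtain $\hat Y$ by rounding each coordinate to a multiple of $(\delta/l)^3$. Otherwise put $\hat Y=0$. Then $\E|Y-\hat Y|^2\lesssim\delta^2/l^2$, and $\hat Y$ has at most $e^H$ possible values with $H\lesssim l\log(l/\delta)$.

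Let $Z_i(a)$ be the projection of $\mathcal I_a\hat Y$ onto the ball of radius $1/\delta$. This projection is $1$-Lipschitz, and it moves $\T(\dd\zeta)$ by at most $\delta^2\E\norm{\T(\dd\zeta)}^4\lesssim\delta^2$ in mean square. Together with \eqref{eq:disc}, this proves (ii).
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:rep}
There is an absolute constant $\gamma$ such that the following holds under Assumption \ref{as:stable}. For every $\varepsilon\in(0,1)$ there is a $K$-fold replication, with $K\lesssim\varepsilon^{-\gamma}$, that has a certificate with filters of order $O(\varepsilon^{-\gamma})$ per subsystem and value in
\[
[\,\cind,\ \cind+\varepsilon N\,].
\]
The implied constants depend only on $\Gamma$. The subsystems can draw the replication independently, knowing only $\varepsilon$, $\Gamma$ and their own noise models. The draw succeeds with probability at least $1-e^{-N}$.
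\end{theorem}

\begin{proof}
Take the sources and labels of Lemma \ref{lem:labels} and put $K=\lceil H\delta^{-8}\rceil$. Apply Lemma \ref{lem:table} to the map $\Phi$ of Lemma \ref{lem:gain}, divided by a bound on its Lipschitz constant. Fix a table $(a_i^k)$ for which the conclusion holds, and let copy $k$ of subsystem $i$ use the label $a_i^k$. For random numbers $\xi^1,\dots,\xi^K$, write
\[
[\xi]=\Big(\frac1K\sum_k\E|\xi^k|^2\Big)^{1/2}.
\]

\emph{Step 1: arbitrary couplings.} Consider any joint law of sources and inputs in which each source has its correct law. Put $n_i(a)=\T(\dd L_i^a+B_iu_i\dd t)$ and $n^k=(n_i(a_i^k))_i$. Let $a$ be a fresh vector of independent labels. Lemma \ref{lem:labels}(ii), then Lemma \ref{lem:table}, and then Lemma \ref{lem:labels}(ii) again give
\begin{align*}
[\Phi(n^k)]&\le[\Phi(Z(a^k))]+O(\delta\sqrt N)\\
&\le\big(\E\,\E_a\Phi(Z(a))^2\big)^{1/2}+O(\delta\sqrt N)
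\le\big(\E\,\E_a\Phi(n(a))^2\big)^{1/2}+O(\delta\sqrt N).
\end{align*}
Condition on all sources and inputs. The signals $n_i(a_i)$ are then independent, with laws $\hat\pi_i$ translated by the fixed signals $\T(B_iu_i)$. Couple each $\hat\pi_i$ optimally with $\pi_i$, independently over $i$. By \eqref{eq:true},
\[
\big(\E_a\Phi(n(a))^2\big)^{1/2}\le\sqrt{\cind}+O(\delta\sqrt N)+O\Big(\Big(\sum_i\W(\hat\pi_i,\pi_i)^2\Big)^{1/2}\Big).
\]
Lemma \ref{lem:labels}(i) now yields
\begin{equation}\label{eq:any}
[\Phi(n^k)]\le\sqrt{\cind}+O(\delta\sqrt N).
\end{equation}

\emph{Step 2: finite filters.} By \eqref{eq:voc} with $n=0$ and $z'=0$, Lemma \ref{lem:four} applies to the original network. Give each copy the filter from that lemma. Summing the resulting certificates over the copies and rescaling verifies Assumption \ref{as:four} for the replication. Also give each copy the filter with states
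\[
\int_{-\infty}^t(t-s)^le^{-\beta(t-s)}v_i^k(s)\dd s,\qquad0\le l<d,
\]
with $d$ as in Lemma \ref{lem:lag}. The total filter order per subsystem is $O(Kd)$.

Apply Lemma \ref{lem:dual} to the replication with these filters, and let $\mathsf c$ be the resulting infimum. By part (ii), we can put the local solutions and $y$ on one probability space so that their filter states agree at time zero. To do so, draw $y$ and then draw each local solution conditionally on its $\theta_i(0)$. The joint process need not be stationary, but each local solution still is. The driving noises $(L_i^k)_k$ of a local solution have the prescribed joint law. By conditional sampling we can therefore add a source, with its correct law, that generates them. So \eqref{eq:any} applies.

\emph{Step 3: the mismatch in the interconnection.} The agreement of the filter states shows that
\[
r^k=w^k-MCx^k=(w^k-My^k)+M(y^k-Cx^k)
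\]
is orthogonal in $\Hs$ to the polynomials of degree less than $d$. Put $X=[\,|x^k(0)|\,]<\infty$. Stationarity of the local solutions gives $X=[\,\norm{x^k}\,]$ and, with Lemma \ref{lem:dual}(iii), $[\,|r^k(t)|\,]\lesssim X$ for all $t$. By Lemma \ref{lem:lag} and $e^{-\beta T}\le\delta^2$,
\[
[\,\norm{\T Dr^k}\,]\lesssim\delta X .
\]
The process $x^k$ solves $\dd x^k=(F(x^k)+Bu+Dr^k)\dd t+\dd L^k$, so $x^k=\Psi(n^k+\T Dr^k)$. Since $[\,\norm{n^k}\,]\lesssim\sqrt N$, Lemma \ref{lem:gain} gives $X\lesssim\sqrt N+\delta X$. Thus $X\lesssim\sqrt N$ once $\delta$ is small in terms of $\Gamma$.

By Lemma \ref{lem:dual}(i), local stationarity and \eqref{eq:any},
\[
\sqrt{\mathsf c}=[\Phi(n^k+\T Dr^k)]\le\sqrt{\cind}+O(\delta\sqrt N).
\]
As $\cind\lesssim N$, we get $\mathsf c\le\cind+O(\delta N)$. Take $\delta$ to be a sufficiently small multiple of $\varepsilon$, so that $\mathsf c<\cind+\varepsilon N$. Then $K$ and $Kd$ are $O(\varepsilon^{-\gamma})$, and a certificate close to the infimum has the required value.
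\end{proof}

\begin{remark}
The exponent $\gamma$ given by the proof is large, and we have not optimized it. Example 1 shows that it cannot be less than one.
\end{remark}

\begin{remark}
No replication is needed if $B=0$ and at most one subsystem has noise. Every locally adapted solution then equals $\Psi(\T(\dd L))$ and has the same law. Hence $\cdis=\cind$ by Theorem \ref{thm:dual}.
\end{remark}

\section{Examples}

\subsection{Example 1}
Consider subsystems with state $[y_i;z_i]$, error $h_i=z_i$, and dynamics
\[
\dd y_i=-y_i\dd t+\dd W_i,\qquad\dot z_i=-z_i+w_i,\qquad w_i=\frac1N\sum_jy_j .
\]
Assumption \ref{as:stable} holds with $\Gamma$ independent of $N$. In stationarity, each $z_i$ equals $N^{-1}\sum_jz^{(j)}$, where $z^{(j)}$ is the response of $(s+1)^{-2}$ to the $j$-th noise. Each response has variance $1/4$, so $\cind=1/4$. Making all noises equal gives a locally adapted solution with error $N/4$. By Theorems \ref{thm:dual} and \ref{thm:linear},
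\[
\cdis=\cquad=N/4=N\cind .
\]

\subsubsection{The number of copies}
In any $K$-fold replication, the noises of the copies of $\Sigma_i$ form a Brownian motion whose covariance $\Omega_i$ has unit diagonal. Couple these noises as $\Omega_i^{1/2}W$, with one $K$-dimensional Brownian motion $W$. Since $\Tr\,\Omega_i^{1/2}\ge\sqrt K$, the error is
\[
\frac N{4K}\Big|\frac1N\sum_i\Omega_i^{1/2}\Big|_F^2\ge\frac N{4K^2}\Big(\frac1N\sum_i\Tr\,\Omega_i^{1/2}\Big)^2\ge\frac N{4K}.
\]
A certificate with value at most $\cind+\varepsilon N$ therefore needs $K\ge1/(4\varepsilon+1/N)$.

\subsubsection{Jumps}
Return to the unreplicated network and replace $\dd W_j$ by $\lambda_j^{-1/2}(\dd P_j-\lambda_j\dd t)$. The covariances are unchanged, so $\cquad=N/4$ and $\cind=1/4$. Now $\E|z^{(j)}|\le2\lambda_j^{1/2}$. Under every coupling, H\"older's inequality gives
\[
\E|z^{(i)}z^{(j)}|\le\norm{z^{(i)}}_{L^4}\norm{z^{(j)}}_{L^1}^{1/2}\norm{z^{(j)}}_{L^2}^{1/2}\le\norm{z^{(i)}}_{L^4}\,\lambda_j^{1/4}.
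\]
Choosing the rates successively and small enough makes all these terms with $i<j$ arbitrarily small. By Theorem \ref{thm:dual}, $\cdis$ is then arbitrarily close to $1/4$. With jumps, quadratic certificates can thus be worse than general ones by a factor arbitrarily close to $N$, even though the dynamics are linear and the cost is quadratic.

\subsection{Example 2}
This example shows that correlation across time is needed in Theorem \ref{thm:dual}. Two subsystems without inputs obey $\dd y_j=-y_j\dd t+\dd W_j$, $j=1,2$. A third, noise-free subsystem receives $y_1$ and $y_2$, and its error is $(y_1+sy_2)/(s+1)^2$ in transfer function notation.

The impulse responses from the two noises are $g(t)=t^2e^{-t}/2$ and $\dot g$, which are orthogonal. Hence every stationary solution in which $W_1,W_2$ are Brownian motions in a common filtration has error $\int_0^\infty(g^2+\dot g^2)\dd t=1/4=\cind$.

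However, any coupling of the two noises with jointly stationary increments gives a locally adapted solution. Their cross-spectral density has modulus at most one. Taking one white noise to be the Hilbert transform of the other, with the appropriate sign, aligns the two responses at every frequency. Therefore
\[
\cdis=\cquad=\frac1{2\pi}\int_{\R}\frac{(1+|\omega|)^2}{(1+\omega^2)^3}\dd\omega=\frac14+\frac1{2\pi}.
\]
The network has a realization with rational matrices. For fixed filter orders, the values of quadratic certificates thus form a semialgebraic set defined over $\mathbb Q$, by the Tarski--Seidenberg theorem. The infimum of that set is algebraic or infinite, whereas $\cquad$ is transcendental. So quadratic certificates approach $\cquad$ only as their filter orders tend to infinity.

\end{document}
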